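# Stability and Minimax Excess Risk for (Strongly-)Convex $K$-Level Stochastic Optimizations: The Exact Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

$K$-level stochastic optimization minimizes a composition of $K$ expectations, each observed through $n$ samples. Stability analyses of recursive momentum methods bound the excess risk by one $n^{-1/2}$ term per level, which suggests that every level has a fixed statistical cost. This paper determines the true cost. For nonexpansive levels with bounded variance and a convex empirical risk, we find the minimax excess risk up to absolute constants, jointly in $K$, $n$, the smoothness $H$ of the levels, and the strong convexity $\mu$. In the convex setting it equals

$$\min\Big\{1,\ (K/n)^{1/4},\ K/\sqrt n,\ H^{1/3}K^{5/6}/\sqrt n\Big\}.$$

Three conclusions follow. (1) For large $n$, the cost of depth is $K^{5/6}$ for smooth levels and $K$ for nonsmooth levels. (2) Under strong convexity, the rate for smooth levels passes through $(K/n)^{1/3}$ and $Kn^{-3/5}$ before reaching $K^3/n$. (3) One procedure without tuning parameters, averaging empirical minimizers over half-samples, attains all these rates in every dimension. In particular, the rate $n^{-1/2}$ requires neither smoothness nor convexity of the individual levels.

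## 1 Introduction

Nested expectations arise in policy evaluation, risk-averse optimization and meta-learning. Their gradients have no simple unbiased estimator, so algorithms track the value of each level with an auxiliary sequence [1, 2, 3]. Recursive momentum [4] does this accurately enough to give the optimal dependence on the target accuracy at every fixed depth [5].

The statistical effect of depth is less clear. Yang et al. [6] connected stability to generalization for two levels. Pan et al. [7] extended the connection to $K$ levels and applied it to STORM, COVER and SVMR. For smooth levels and a convex or strongly convex empirical risk, they state the excess risk bound $O(\sum_k n_k^{-1/2})$, with further dependence on $K$ hidden in the constant. They conclude that each estimator may reduce stability and that each level may increase the generalization error. Upper bounds for particular algorithms cannot decide whether these losses are unavoidable. We therefore ask two questions.

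> *How much excess risk does the number of levels force on every algorithm?*
>
> *Does reaching that limit require a stable optimizer or smooth levels?*

Our contributions are as follows.

- We prove matching upper and lower bounds on the minimax excess risk for all $K\ge3$ and $n\ge2$, in both the convex and the strongly convex setting (Theorems 4 and 6). To our knowledge, these are the first bounds for this problem that are sharp in the depth.
- We give a new relation between stability and generalization for $K$ levels (Theorem 1). It treats consecutive levels in groups, inside which sampling errors add in quadrature. Optimizing the group length produces the exponent $5/6$.
- We show that any optimizer, averaged over half-samples, attains the convex minimax rate up to its own optimization error (Theorem 3). The levels may be nonsmooth and nonconvex, and no stability analysis of the optimizer is needed.

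## 2 Related Work

**Algorithmic stability and generalization.** Stability bounds were developed for regularized learning in [8, 9] and for SGD in [10]. We use the mean-square notion of [11]. Our Lemma 2 adapts the second-moment argument of [12, 13], also used in [6, 7], to sums with data-dependent matrix weights. Empirical minimizers can overfit convex problems even with one level [9, 14, 15].

Averaging over resamples is due to Breiman [16]. Soloff, Barber and Willett [17] proved that it stabilizes every bounded Hilbert-valued algorithm, and Theorem 2 is a distributional, multi-sample version of their result. Stability alone does not control the training error of the average. We control it by enlarging the sample gradually, in the spirit of the interpolation along a noise semigroup in [18].

**Stochastic compositional optimization.** For smooth levels, Jiang et al. [5] obtain complexities $O(\varepsilon^{-2})$ and $O(1/(\mu\varepsilon))$ when the population objective is convex or strongly convex. They compare these with one-level lower bounds, which do not address the dependence on $K$. Recent momentum methods [19] treat nonconvex objectives under weaker smoothness.

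Zhang and Lan [20] obtain $O(\varepsilon^{-2})$ for nonsmooth levels under levelwise convexity and monotonicity. They also show that strong convexity does not improve this order. For general Lipschitz two-level problems, the sample average bound of [21] is $O(d/\varepsilon^2)$ in dimension $d$. As in [7], we place convexity on the empirical composition only.

## 3 Preliminaries and Warm Up

We first describe the problem and the minimax risk, and then relate stability to generalization. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c,C$ denote such constants. Vectors carry the Euclidean norm and matrices the operator norm. We write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. All maps and algorithms are measurable.

### 3.1 $K$-level Stochastic Optimizations

Let $\mathcal X\subset\mathbb R^{d_0}$ be compact and convex, with diameter at most $D$. Level $k$ has maps $f_k^\nu:\mathbb R^{d_{k-1}}\to\mathbb R^{d_k}$, where $\nu\sim P_k$ and $d_K=1$. The problem is

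$$\min_{x\in\mathcal X}\ F(x)=f_K\circ\cdots\circ f_1(x),\qquad f_k=\mathbb E_\nu f_k^\nu .$$

A dataset $S$ contains $n_k$ samples from $P_k$ for each $k$, all independent. Let $f_{k,S}$ be the sample mean at level $k$, and let $F_S=f_{K,S}\circ\cdots\circ f_{1,S}$. The learner knows $\mathcal X$ and the maps $f_k^\nu$, but not the distributions.

**Assumption 1 (Lipschitz continuity).** Every $f_k^\nu$ is $1$-Lipschitz.

**Assumption 2 (Variance).** For all $k$ and $y$, $\mathbb E_\nu\|f_k^\nu(y)-f_k(y)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** Every $f_k^\nu$ has an $H$-Lipschitz Jacobian. The value $H=\infty$ means that no differentiability is assumed.

Lipschitz constants $L_k$ reduce to Assumption 1 on dividing the $k$-th space by $L_1\cdots L_k$ and adjusting $\sigma$ and $H$. This normalization separates the cost of depth from a change in the scale of $F$.

### 3.2 Minimax Excess Risk and Stability

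Let $x_*$ minimize $F$. The excess risk of an algorithm $A$ with values in $\mathcal X$ is $\mathbb E[F(A(S))-F(x_*)]$.

**Assumption 4 (Convexity).** For every dataset, of any sizes, $F_S$ is $\mu$-strongly convex on $\mathcal X$. The case $\mu=0$ is the convex setting.

Fix $D=\sigma=1$ and $n_k=n$. We denote by $R^*(K,n,H,\mu)$ the infimum, over all algorithms, of the worst-case excess risk under Assumptions 1–4. The dimensions are unrestricted.

**Definition 1 (Mean-square stability).** An algorithm has stability $(\epsilon_k)$ if $\|A(S)-A(S^i)\|_2\le\epsilon_k$ whenever $S^i$ is obtained by replacing one sample of level $k$ with an independent copy. Both runs use the same random seed.

### 3.3 Generalization with Groups of Levels

Put $\Lambda=\sum_k1/n_k$. For $1\le m\le K$, let $\mathcal P_m$ divide the levels into consecutive groups of length $m$, the last possibly shorter. With the convention $0\cdot\infty=0$, define

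$$Q_m=\sum_{P\in\mathcal P_m}\Big(\sum_{k\in P}\frac1{n_k}\Big)^{1/2},\qquad 
\Phi(\Gamma)=\min\Big\{\Gamma+\sqrt{\sigma\Gamma},\ \min_m\big[\sigma Q_m+(1+(m-1)H\sigma)\Gamma\big]\Big\}.$$

**Theorem 1.** Under Assumptions 1–3, every algorithm with stability $(\epsilon_k)$ satisfies

$$\mathbb E|F(A(S))-F_S(A(S))|\lesssim\Phi\Big(\sum_k\epsilon_k+\sigma\Lambda\Big).$$

**Remark 1.** The choice $m=1$ gives $\sum_k(\epsilon_k+\sigma/\sqrt{n_k})$, the form of [7, Theorem 1]. With equal sample sizes, groups of length $m$ reduce the variance term by a factor $\sqrt m$. In exchange, the stability term is multiplied by $1+(m-1)H\sigma$.

## 4 Stability and Minimax Excess Risk

Assume $n_k\ge2$ and put $h_k=\lceil n_k/2\rceil$. Let $T$ denote a dataset with sizes $(h_k)$, and let $A$ be any optimizer for such datasets, with values in $\mathcal X$. Write

$$v^2=\mathbb E\|A(T)-\mathbb EA(T)\|^2\le D^2,\qquad \varepsilon_{\rm opt}=\mathbb E\big[F_T(A(T))-\min_{\mathcal X}F_T\big].$$

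Algorithm 1 in Appendix A returns the mean $\hat x_N$ of $N$ runs of $A$ on random half-samples of $S$.

### 4.1 The Convex Setting

**Stability results.** For a dataset $U$ with sizes $h_k+r_k$, let $\bar x(U)$ be the mean of $A$ over its seed and over all ordered subdatasets of $U$ with sizes $(h_k)$.

**Theorem 2 (Stability).** The algorithm $\bar x$ has stability $(\epsilon_k)$ with $\epsilon_k^2\le2v^2$ and $\sum_kr_k\epsilon_k^2\le v^2$.

**Generalization results.** The next theorem shows that averaging gains this stability at a small cost in training error.

**Theorem 3 (Excess Risk Bound, Any Optimizer).** Under Assumptions 1–4, if $\Lambda\le1$, then

$$\mathbb EF(\hat x_N)\le\mathbb EF_T(A(T))+\frac v{\sqrt N}+C\,\Phi(v\sqrt\Lambda+\sigma\Lambda).\tag{1}$$

Consequently, the excess risk of $\hat x_N$ is at most $\varepsilon_{\rm opt}+D/\sqrt N+C\,\Phi(D\sqrt\Lambda+\sigma\Lambda)$.

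**Remark 2.** Taking $m=1$ gives the dimension-free statistical error $O(D\sqrt\Lambda+\sigma\sum_kn_k^{-1/2})$ without smoothness. The theorem also applies to STORM, COVER and SVMR with any parameters, provided their output lies in $\mathcal X$. After averaging, their estimators enter the bound only through $\varepsilon_{\rm opt}$.

Our main result shows that this bound is optimal.

**Theorem 4 (Minimax Excess Risk, Convex).** For all $K\ge3$, $n\ge2$ and $H\in[1/K,\infty]$,

$$R^*(K,n,H,0)\asymp R_0:=\min\Big\{1,\ \Big(\frac Kn\Big)^{1/4},\ \frac K{\sqrt n},\ \frac{H^{1/3}K^{5/6}}{\sqrt n}\Big\}.$$

Algorithm 1 attains this rate with $N=n$ and any empirical minimizer $A$. The lower bound holds already for linear empirical risks, with all dimensions $O(K)$.

**Remark 3.** For small $\varepsilon$, the number of samples needed per level is therefore of order

$$\frac K{\varepsilon^2}\min\{\varepsilon^{-2},\ K,\ (HK)^{2/3}\}.$$

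When $H=1$, the risk is $(K/n)^{1/4}$ for $K\le n\le K^{7/3}$ and $K^{5/6}/\sqrt n$ afterwards. Growth linear in $K$ occurs only when $H\gtrsim\sqrt K$.

**Remark 4.** The exponent has a geometric explanation. At a fixed $x$, the errors of the levels add in quadrature to $\sqrt{K/n}$. The levels can, however, rotate the accumulated error by an angle that depends on $x$. Aligning $B$ groups of errors in this way raises the total to $\sqrt{BK/n}$. Each group is steered by one coordinate of $x$, of size $B^{-1/2}$, and has $K/B$ levels in which to turn. A constant angle requires $H(K/B)B^{-1/2}\gtrsim1$, that is, $B\lesssim(HK)^{2/3}$.

### 4.2 The Strongly Convex Setting

In this subsection $D=\sigma=1$, $n_k=n$, $H\ge1/K$ and $0<\mu\le1$.

**Stability results.** Strong convexity makes the empirical minimizer itself stable.

**Theorem 5 (Stability, Strongly Convex).** Under Assumptions 1–4 with $H<\infty$, the empirical minimizer has stability $\epsilon_k\lesssim HK/(\mu n)$ and excess risk $O(H^2K^3/(\mu n))$.

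**Generalization results.** This fast rate is optimal only for large $n$. The complete rate is as follows.

**Theorem 6 (Minimax Excess Risk, Strongly Convex).** There is an absolute constant $\mu_0\in(0,1]$ such that, for all $K\ge3$, $n\ge2$, $H\in[1/K,\infty]$ and $0<\mu\le\mu_0$,

$$R^*(K,n,H,\mu)\asymp\min\Big\{R_0,\ \Big(\frac K{\mu n}\Big)^{1/3},\ K\Big(\frac{H^2}{\mu n^3}\Big)^{1/5},\ \frac{H^2K^3}{\mu n}\Big\}.$$

The procedure of Theorem 4 attains this rate without knowing $H$ or $\mu$.

**Remark 5.** For $H=1$ and constant $\mu$, the last three terms take over at $n\asymp K$, $K^{5/2}$ and $K^5$, respectively. The familiar $1/n$ rate thus begins only at about $K^5$ samples per level.

**Remark 6.** Assumption 2 is the usual variance condition, as in [5]. It is weaker than the almost-sure bound on the empirical variance in [7], so our upper bounds also hold under that condition. Our lower bounds use rare large samples, and we do not claim them for uniformly bounded noise.

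## 5 Conclusion

We determined the minimax excess risk of $K$-level stochastic optimization with a convex or strongly convex empirical risk. The cost of depth depends on how quickly the levels can align their sampling errors, and this speed is limited by their smoothness. Averaging over half-samples reaches the optimal risk in every regime. Two questions remain open: whether bounded noise lowers the cost of depth, and whether a single run of a recursive momentum method can attain it.

## Appendix A Summary of Rates and the Algorithm

The table gives the excess risk for large $n$.

| Setting | Levels | Upper bound stated in [7] | Minimax rate |
|---|---|---|---|
| Convex | $H=1$ | $O_K(n^{-1/2})$ | $K^{5/6}/\sqrt n$ |
| Convex | nonsmooth | not covered | $K/\sqrt n$ |
| Strongly convex | $H=1$ | $O_K(n^{-1/2})$ | $K^3/(\mu n)$ |
| Strongly convex | nonsmooth | not covered | $K/\sqrt n$ |

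**Algorithm 1 (Half-sample averaging).** The inputs are $S$, an optimizer $A$ and an integer $N$.

1. For $b=1,\dots,N$ independently, draw $h_k$ samples without replacement from each level of $S$, in random order.
2. Run $A$ on this subdataset with a fresh seed, obtaining $x^{(b)}$.
3. Return $\hat x_N=N^{-1}\sum_bx^{(b)}$.

## Appendix B Useful Lemmas

**Lemma 1.** For fixed $x$, $\mathbb E|F_S(x)-F(x)|^2\le\sigma^2\Lambda$. If $H<\infty$, then also $|\mathbb EF_S(x)-F(x)|\le HK\sigma^2\Lambda/2$.

*Proof.* Let $\hat u_k$ and $u_k$ be the empirical and population outputs of level $k$, and put $e_k=\hat u_k-u_k$. Then

$$e_k=(f_{k,S}-f_k)(\hat u_{k-1})+[f_k(\hat u_{k-1})-f_k(u_{k-1})].$$

Given the earlier levels, the first term is centered and has second moment at most $\sigma^2/n_k$. Hence $\|e_k\|_2^2\le\|e_{k-1}\|_2^2+\sigma^2/n_k$. Taylor's formula gives $\|\mathbb Ee_k\|\le\|\mathbb Ee_{k-1}\|+\frac H2\|e_{k-1}\|_2^2$. Both claims follow by induction. ∎

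Let $Z=(z_i)$ be a family of independent samples, where $z_i$ belongs to level $k(i)$. For a function $U$ of $Z$, let $U^i$ be its value after $z_i$ is replaced by an independent copy $z_i'$. Functions may also depend on an independent seed, which is never resampled. Put

$$\zeta_i(y)=f_{k(i)}^{z_i}(y)-f_{k(i)}(y).$$

This map is $2$-Lipschitz. For fixed $y$ and $y'$, it is centered, with $\|\zeta_i(y)\|_2\le\sigma$ and $\|\zeta_i(y)-\zeta_i(y')\|_2\le\|y-y'\|$.

**Lemma 2.** For $i$ in a set $I$, let the point $y_i$ and the matrix $J_i$ be functions of $Z$, with $\|J_i\|\le1$. Suppose that $\|y_i-y_i^j\|_2\le a_j$ and $\sigma\|J_i-J_i^j\|_2\le a_j$ for all $i,j\in I$. Then, for all real weights $w_i$,

$$\mathbb E\Big\|\sum_{i\in I}w_iJ_i\zeta_i(y_i)\Big\|\le\sigma\Big(\sum_iw_i^2\Big)^{1/2}+5\sum_i|w_i|a_i .$$

*Proof.* Let $\varphi_i=J_i^i\zeta_i(y_i^i)$ and $\xi_i=\mathbb E_{z_i'}\varphi_i$. The pair $(J_i^i,y_i^i)$ is independent of $z_i$. By Jensen's inequality and Cauchy–Schwarz,

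$$\mathbb E\|J_i\zeta_i(y_i)-\xi_i\|\le2\|y_i-y_i^i\|_2+\|J_i-J_i^i\|_2\,\|\zeta_i(y_i^i)\|_2\le3a_i .$$

Let $\Pi_i=\mathrm{Id}-\mathbb E_{z_i}$. These operators are commuting orthogonal projections on $L^2$. We have $\Pi_i\xi_i=\xi_i$ and $\|\xi_i\|_2\le\sigma$.

For $j\ne i$, the pair $(Z^i,Z^{ij})$ is independent of $z_i$ and has the law of $(Z,Z^j)$. Integrating over $z_i$ first gives

$$\|\Pi_j\xi_i\|_2\le\|\varphi_i-\varphi_i^j\|_2\le\sigma\|J_i-J_i^j\|_2+\|y_i-y_i^j\|_2\le2a_j .$$

Therefore $|\mathbb E\langle\xi_i,\xi_j\rangle|=|\mathbb E\langle\Pi_j\xi_i,\Pi_i\xi_j\rangle|\le4a_ia_j$. It follows that

$$\Big\|\sum_iw_i\xi_i\Big\|_2^2\le\sigma^2\sum_iw_i^2+4\Big(\sum_i|w_i|a_i\Big)^2.$$

Combining this with the first display proves the lemma. ∎

Call a vector field $V(\tau,y)$ on a Euclidean space *$\beta$-admissible* if it is piecewise continuous in $\tau$, satisfies $V(\tau,0)=0$, and has a Jacobian in $y$ that is $\beta$-Lipschitz and satisfies $\langle\delta,\nabla V\delta\rangle\le0$ for all $\delta$.

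**Lemma 3.** The flow of a $\beta$-admissible field over a time interval of length $h$ is globally defined, is $1$-Lipschitz, and has a $\beta h$-Lipschitz Jacobian.

*Proof.* The distance between two trajectories $y$ and $y'$ is nonincreasing. Taking $y'=0$ gives global existence. The Jacobians $M$ and $M'$ of the flow along these trajectories have norm at most $1$, and

$$\tfrac d{d\tau}(M-M')=\nabla V(y)(M-M')+(\nabla V(y)-\nabla V(y'))M'.$$

The first term does not increase $\|(M-M')\delta\|$ for any $\delta$. The second has norm at most $\beta$ times the initial distance. Integrating over time completes the proof. ∎

## Appendix C Upper Bounds

### C.1 Comparison of Nested Datasets

Let $U\subset U^+$ be datasets with sizes $p_k\le p_k^+$. We also allow all $p_k^+=\infty$, in which case $f_{k,U^+}=f_k$. Put $\tau_k=1-p_k/p_k^+$.

**Lemma 4.** Let $x=x(U)\in\mathcal X$ have stability $(\epsilon_k)$, and put $\Gamma=\sum_k\tau_k(\epsilon_k+\sigma/p_k)$. Then, for every $m$,

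$$\mathbb E|F_{U^+}(x)-F_U(x)|\lesssim\sigma\sum_{P\in\mathcal P_m}\Big(\sum_{k\in P}\frac{\tau_k}{p_k}\Big)^{1/2}+(1+(m-1)H\sigma)\Gamma,\tag{2}$$

$$\mathbb E|F_{U^+}(x)-F_U(x)|\lesssim\Gamma+\sqrt{\sigma\Gamma}.\tag{3}$$

Theorem 1 is the case $U=S$ and $p_k^+=\infty$.

*Proof.* Let $Z$ consist of the samples of $U^+$, or of $U$ in the population case. Put $\kappa_i=\epsilon_{k(i)}+\sigma/p_{k(i)}$. We have

$$\Delta_k:=f_{k,U^+}-f_{k,U}=\sum_{i:\,k(i)=k}w_i\zeta_i,$$

where $w_i=1/p_k^+-1/p_k$ for samples in $U$ and $w_i=1/p_k^+$ otherwise. Within level $k$, $\sum|w_i|\le2\tau_k$ and $\sum w_i^2=\tau_k/p_k$. In particular, $\sum_i|w_i|\kappa_i\le2\Gamma$.

**Step 1: sensitivity of intermediate values.** A *chain* is a variable $Y=g_l\circ\cdots\circ g_1(x)$, where $0\le l\le K$ and each $g_k$ is either $f_{k,U}$ or $f_{k,U^+}$. We claim that

$$\|Y-Y^i\|_2\le4\kappa_i.\tag{4}$$

If none of these maps uses $z_i$, then $\|Y-Y^i\|\le\|x-x^i\|$ and (4) holds. Otherwise let $k=k(i)$, and let $y$ be the input of $g_k$. Then $\|y-y^i\|\le\|x-x^i\|$, and

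$$\|Y-Y^i\|\le\|y-y^i\|+p_k^{-1}\|f_k^{z_i}(y)-f_k^{z_i'}(y^i)\|.$$

The last norm is at most

$$3\|y-y^i\|+\|f_k^{z_i}(y^i)-f_k(y^i)\|+\|f_k^{z_i'}(y)-f_k(y)\|.$$

Here $y^i$ is independent of $z_i$, and $y$ is independent of $z_i'$. The expression therefore has $L^2$ norm at most $3\epsilon_k+2\sigma$, which proves (4).

**Step 2: proof of (2).** Fix a group $P=\{a+1,\dots,b\}$. Let $u_k=f_{k,U}\circ\cdots\circ f_{1,U}(x)$. Put $u_a^+=u_a$, and for $k\in P$ put $u_k^+=f_{k,U^+}(u_{k-1}^+)$. Write $e_k=u_k^+-u_k$.

Replace $U$ by $U^+$ one group at a time, starting with the outermost group. Since all maps are $1$-Lipschitz, $|F_{U^+}(x)-F_U(x)|$ is at most the sum of $\|e_b\|$ over the groups.

For $a+2\le k\le b$, let $M_k=\int_0^1\nabla f_{k,U^+}(u_{k-1}+te_{k-1})\,dt$. Then $e_{a+1}=\Delta_{a+1}(u_a)$ and $e_k=M_ke_{k-1}+\Delta_k(u_{k-1})$. Hence

$$e_b=\sum_{k\in P}J_k\Delta_k(u_{k-1}),\qquad J_k=M_b\cdots M_{k+1},\qquad\|J_k\|\le1 .$$

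No derivative is used when $m=1$. By (4),

$$\|M_k-M_k^j\|_2\le4H\kappa_j+\frac2{p_k}\mathbf 1\{k=k(j)\}.$$

Thus $\|J_k-J_k^j\|_2\le4(m-1)H\kappa_j+2/p_{k(j)}$. Lemma 2 now applies to the samples of the group, with $a_j=4(1+(m-1)H\sigma)\kappa_j$. Summing over the groups gives (2).

**Step 3: proof of (3).** Use the same notation for a single group containing all levels. Let $E=\max_k\|e_k\|_2$, which is finite by Assumptions 1–2 and the boundedness of $\mathcal X$. Put

$$W_k=u_k^+-f_{k,U^+}(u_{k-1}),\qquad Y_k=e_k+W_k.$$

Then $\|W_k\|\le\|e_{k-1}\|$ and $e_k-W_k=\Delta_k(u_{k-1})$, so

$$\|e_k\|^2-\|e_{k-1}\|^2\le\langle Y_k,\Delta_k(u_{k-1})\rangle .$$

We have $\|Y_k\|_2\le2E$. Since $Y_k$ is a signed sum of four chains, (4) gives $\|Y_k-Y_k^i\|_2\le16\kappa_i$. For $k(i)=k$, independence gives $\mathbb E\langle Y_k^i,\zeta_i(u_{k-1}^i)\rangle=0$. Therefore

$$|\mathbb E\langle Y_k,\zeta_i(u_{k-1})\rangle|\le2\|Y_k\|_2\|u_{k-1}-u_{k-1}^i\|_2+\sigma\|Y_k-Y_k^i\|_2\le16(E+\sigma)\kappa_i .$$

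Multiplying by $|w_i|$ and summing yields $E^2\le32(E+\sigma)\Gamma$. This implies (3). ∎

### C.2 Convex Setting

*Proof of Theorem 2.* Let $\bar A$ be the mean of $A$ over its seed and over orderings within each level. It is symmetric within levels and has variance at most $v^2$.

The Hoeffding decomposition writes $\bar A(T)=\sum_Jg_J$, where $J$ ranges over subsets of the samples of $T$. The term $g_J$ depends only on the samples in $J$ and is centered in each of them, so distinct terms are orthogonal. By symmetry, its kernel depends only on the type $a=(a_k)$, where $a_k$ counts the samples of $J$ at level $k$. Put

$$W_a=\|g_J\|_2^2\prod_k\binom{h_k}{a_k},\qquad\text{so that}\qquad\sum_{a\ne0}W_a\le v^2.$$

Let $p_k=h_k+r_k$. A fixed set of type $a$ lies in a random subdataset with probability

$$\pi_a=\prod_k\frac{\binom{h_k}{a_k}}{\binom{p_k}{a_k}}\le\prod_k\Big(\frac{h_k}{p_k}\Big)^{a_k}\le e^{-t_a},\qquad t_a=\sum_k\frac{r_ka_k}{p_k}.$$

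Thus $\bar x(U)=\sum_J\pi_ag_J$, where $J$ now ranges over subsets of $U$. For a sample $i$ of level $k$, orthogonality gives

$$\epsilon_k^2:=\|\bar x-\bar x^i\|_2^2=2\sum_{J\ni i}\pi_a^2\|g_J\|_2^2=2\sum_a\frac{a_k}{p_k}\pi_aW_a\le2v^2 .$$

Moreover, $\sum_kr_k\epsilon_k^2\le2\sum_at_ae^{-t_a}W_a\le v^2$. ∎

*Proof of Theorem 3.* Let $q_k=n_k-h_k$, so that $n_k/3\le q_k\le n_k/2$. Choose $J$ with $2^J\ge\max_kq_k$. Put $r_k^j=\lceil2^{-j}q_k\rceil$ for $0\le j\le J$, and $r_k^{J+1}=0$. Let $T_j$ consist of the first $h_k+r_k^j$ samples of each level, and let $x_j=\bar x(T_j)$. Then $T_0=S$, and $T_{J+1}$ has the law of $T$.

The point $x_j$ is the mean of $\bar x$ over all subdatasets of $T_j$ that have the sizes of $T_{j+1}$. Convexity of $F_{T_j}$ and exchangeability give

$$\mathbb EF_{T_j}(x_j)\le\mathbb EF_{T_j}(x_{j+1})\le\mathbb EF_{T_{j+1}}(x_{j+1})+\delta_j,\tag{5}$$

where $\delta_j=\mathbb E|F_{T_j}(x_{j+1})-F_{T_{j+1}}(x_{j+1})|$. We bound $\delta_j$ by Lemma 4 with $U=T_{j+1}$ and $U^+=T_j$. Write $\Gamma_*=v\sqrt\Lambda+\sigma\Lambda$.

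**Case 1 ($j<J$).** The number of added samples at level $k$ is $b_k=r_k^j-r_k^{j+1}=\lfloor r_k^j/2\rfloor$. It satisfies $b_k\le r_k^{j+1}$ and $b_k\le2^{-j}n_k/2$. Hence $\tau_k\le2b_k/n_k\le2^{-j}$. By Cauchy–Schwarz and Theorem 2,

$$\sum_k\tau_k\epsilon_k\le2\Big(\sum_kb_k\epsilon_k^2\Big)^{1/2}\Big(\sum_k\frac{b_k}{n_k^2}\Big)^{1/2}\lesssim2^{-j/2}v\sqrt\Lambda .$$

Thus $\Gamma\lesssim2^{-j/2}\Gamma_*$ and $\tau_k/p_k\lesssim2^{-j}/n_k$. Lemma 4 gives $\delta_j\lesssim2^{-j/4}\Phi(\Gamma_*)$.

**Case 2 ($j=J$).** Here $\tau_k\le2/n_k$ and $\epsilon_k\le\sqrt2v$. Since $\Lambda\le1$, we get $\Gamma\lesssim(v+\sigma)\Lambda\le\Gamma_*$. Hence $\delta_J\lesssim\Phi(\Gamma_*)$.

Summing (5), and using convexity once more for the average over seeds and orderings, we obtain

$$\mathbb EF_S(x_0)\le\mathbb EF_T(A(T))+C\Phi(\Gamma_*).$$

For $x_0$, Theorem 2 gives $\sum_k\epsilon_k\le v(\sum_k1/q_k)^{1/2}\le v\sqrt{3\Lambda}$. By Theorem 1, $\mathbb EF(x_0)\le\mathbb EF_S(x_0)+C\Phi(\Gamma_*)$.

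Given $S$, the $N$ runs are independent with mean $x_0$. Hence $\|\hat x_N-x_0\|_2\le v/\sqrt N$. Since $F$ is $1$-Lipschitz, (1) follows.

Finally, Lemma 1 gives $\mathbb EF_T(x_*)\le F(x_*)+\sigma\sqrt{2\Lambda}$, and $\sigma\sqrt\Lambda\le\Phi(\Gamma_*)$. Together with $v\le D$, this proves the second claim. ∎

*Proof of the upper bound in Theorem 4.* Here $\Lambda=K/n$. The excess risk is always at most $1$, and $R_0=1$ when $n<K$, so assume $\Lambda\le1$. We have $Q_m\le2K/\sqrt{mn}$ and $\Gamma_*\le2\sqrt\Lambda\le2K/\sqrt{mn}$. Therefore

$$\Phi(\Gamma_*)\lesssim\sqrt\Lambda+v^{1/2}\Lambda^{1/4},\qquad
\Phi(\Gamma_*)\lesssim\frac K{\sqrt{mn}}+(m-1)H(v\sqrt\Lambda+\Lambda).\tag{6}$$

Since $v\le1$, the first bound gives $\Lambda^{1/4}$. The second gives $K/\sqrt n$ for $m=1$. For finite $H$, it gives $H^{1/3}K^{5/6}/\sqrt n$ with $m=\lceil(K/H^2)^{1/3}\rceil$, which is at most $K$ because $H\ge1/K$. The term $v/\sqrt N\le\sqrt\Lambda$ is absorbed. Theorem 3 completes the proof. ∎

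### C.3 Strongly Convex Setting

*Proof of Theorem 5.* Consider two datasets that differ in one sample of level $k$, with independent values $z$ and $z'$. Let $y(x)$ be their common input to that level, and put

$$\omega=\sup_{x\in\mathcal X}\|f_k^z(y(x))-f_k^{z'}(y(x))\|.$$

Comparing with one fixed point of $\mathcal X$ gives $\|\omega\|_2\le2+\sqrt2$.

The two Jacobians at level $k$ differ by at most $2/n$. At each later level they differ by at most $H\omega/n$. The difference of the two empirical risks is therefore $G$-Lipschitz on $\mathcal X$, where

$$G=(2+HK\omega)/n,\qquad\|G\|_2\le\gamma:=6HK/n .$$

Let $x$ and $x^i$ minimize $F_S$ and $F_{S^i}$. Adding the two strong convexity inequalities gives $\mu\|x-x^i\|^2\le G\|x-x^i\|$. Hence $\|x-x^i\|_2\le\gamma/\mu$, which is the stability claim.

Let $S'=(z_i')$, and enumerate the $Kn$ samples. Let $S_i$ be $S$ with its first $i$ samples taken from $S'$, and put $g_i=F_{S_i}-F_{S_{i-1}}$. Exchanging $z_i$ and $z_i'$ sends $(g_i,x)$ to $(-g_i,x^i)$. Thus

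$$\mathbb Eg_i(x)=\tfrac12\mathbb E[g_i(x)-g_i(x^i)]\le\frac{\gamma^2}{2\mu}.$$

Summing over $i$ and using $F_S(x)\le F_S(x_*)$ gives $\mathbb EF_{S'}(x)\le\mathbb EF_S(x_*)+Kn\gamma^2/(2\mu)$. Since $x$ is independent of $S'$, the bias bound of Lemma 1 applies to both sides. The excess risk is at most

$$\frac{Kn\gamma^2}{2\mu}+\frac{HK^2}n\lesssim\frac{H^2K^3}{\mu n}.\qquad∎$$

*Proof of the upper bound in Theorem 6.* If $n<K$, the claimed rate is $1$, so assume $\Lambda\le1$. The bound $R_0$ follows from Theorem 4.

By Lemma 1, $F$ is a pointwise $L^2$ limit of convex functions and is therefore convex. Averaging thus does not increase the expected risk. Theorem 5, applied to half-samples, gives the bound $H^2K^3/(\mu n)$.

Strong convexity gives $\mathbb EF_T(A(T))\le\mathbb EF_T(x_*)-\mu v^2/2$. By (1) and Lemma 1, the excess risk is at most

$$C\Phi(\Gamma_*)-\mu v^2/2.$$

The first bound in (6) and Young's inequality now give $O((\Lambda/\mu)^{1/3})$. The second, together with $(m-1)H\Lambda\le(m-1)^2H^2\Lambda+\Lambda$, gives

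$$O\Big(\frac K{\sqrt{mn}}+\frac{(m-1)^2H^2K}{\mu n}\Big).$$

For finite $H$, put $m_*=(\mu\sqrt n/H^2)^{2/5}$. Then

$$\frac K{\sqrt{m_*n}}=\frac{m_*^2H^2K}{\mu n}=K\Big(\frac{H^2}{\mu n^3}\Big)^{1/5}.$$

If $m_*\le K$, choose $m=\lceil m_*\rceil$. If $m_*>K$, this quantity exceeds the bound $H^2K^3/(\mu n)$ already proved. ∎

## Appendix D Lower Bounds

### D.1 A Nonexpansive Multiply-and-Add Step

We need to add a multiple $\theta t$ of a noise variable $\theta$ to an accumulator $s$, where $t$ is a coordinate of $x$. Direct addition has Lipschitz constant greater than $1$, and this loss would compound over the levels. We instead rotate the accumulator, add the noise in a fixed direction, and rotate back.

**Lemma 5.** There are absolute constants $\rho\in(0,1)$, $C_0$ and $C_1$, and a $C_1$-admissible field $V(\tau,y)$ for $\tau\in[0,2]$ and $y=(t,w_1,w_2)\in\mathbb R^3$, with the following property. Let $|t_0|,|s_0|,|\theta|\le\rho$. Start at $(t_0,s_0,0)$, follow the flow on $[0,1]$, add $\theta$ to $w_2$, and follow the flow on $[1,2]$. Then the final value of $w_1$ is

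$$e^{-C_0\theta^2}(s_0+\theta t_0).$$

*Proof.* **Step 1: the local field.** For $|t|\le e^{-2}/2$, put $a=e^\tau t$ and $\lambda(\tau)=\min\{\tau,2-\tau\}$. Define

$$\alpha=\lambda(\tau)\arcsin a,\qquad\omega=\lambda'(\tau)\arcsin a,\qquad g=\frac{e^{2(\tau-1)}}{1-a^2}\ge e^{-2}.$$

Let $\mathbf e=(\cos\alpha,\sin\alpha)$ and $\mathbf e^\perp=(-\sin\alpha,\cos\alpha)$. Write $w=(w_1,w_2)=s\,\mathbf e+p\,\mathbf e^\perp$, and set

$$V_0=\big(-t,\ \ \omega(s\,\mathbf e^\perp-p\,\mathbf e)-p\,\mathbf e^\perp-C_0\,g\,p^2s\,\mathbf e\big).$$

Along a trajectory, $a=t_0$ is constant and $\dot\alpha=\omega$. Hence

$$\dot p=-p,\qquad\dot s=-C_0gp^2s.$$

On $[0,1]$ we have $p=0$ and $s=s_0$. At $\tau=1$, $\sin\alpha=t_0$, so the addition produces $s=s_0+\theta t_0$ and $p=\theta\sqrt{1-t_0^2}$. On $[1,2]$ we then have $gp^2=\theta^2$. At $\tau=2$, $\alpha=0$ and $w_1=s$, which gives the stated value. The whole trajectory has norm at most $|t_0|+|s_0|+|\theta|$.

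**Step 2: the sign of the Jacobian.** Take a perturbation $\delta=(u_0,\ u_1\mathbf e+u_2\mathbf e^\perp)$. Let $\alpha_t,\omega_t,g_t$ be the partial derivatives in $t$. These and $g$ are bounded by absolute constants. The induced changes in $s$ and $p$ are

$$\delta s=u_1+p\alpha_tu_0,\qquad\delta p=u_2-s\alpha_tu_0.$$

Differentiating the four terms of $V_0$ gives

$$\begin{aligned}
\langle\delta,\nabla V_0\delta\rangle={}&-u_0^2+\omega_tu_0(su_2-pu_1)+\big(-u_2^2+\alpha_tu_0(su_2+pu_1)\big)\\
&-C_0\big[u_1(g_tp^2su_0+2gps\,\delta p+gp^2\delta s)+gp^2s\alpha_tu_0u_2\big].
\end{aligned}$$

Put $\eta=pu_1$. For $\|w\|\le1$, the right side is at most

$$-u_0^2-u_2^2-C_0e^{-2}\eta^2+C|u_0\eta|+C(1+C_0)\|w\|(u_0^2+u_2^2+\eta^2),$$

where $C$ does not depend on $C_0$. Choose $C_0$ so large that the first four terms sum to at most $-\frac12(u_0^2+u_2^2+\eta^2)$. Then choose $\rho_1\le e^{-2}/4$ so small that the whole expression is nonpositive for $\|y\|\le\rho_1$.

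**Step 3: extension to $\mathbb R^3$.** Let $\chi_1$ be smooth, equal to $1$ on $\{\|y\|\le\rho_1\}$, and supported in $\{\|y\|<2\rho_1\}$. Let $\psi$ be a smooth function that vanishes on $[0,\rho_1/2]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[3\rho_1/4,\infty)$.

The function $\Omega(y)=\psi(\|y\|)$ is convex and has bounded third derivatives. Its Hessian has eigenvalues $\psi''(\|y\|)$ and $\psi'(\|y\|)/\|y\|$, both at least $1/4$ when $\|y\|\ge\rho_1$. Put

$$V=\chi_1V_0-C_2\nabla\Omega .$$

For $\|y\|\le\rho_1$, both terms contribute a nonpositive quadratic form. Elsewhere the second term dominates once the absolute constant $C_2$ is large. The second derivatives of $V$ in $y$ are bounded, and $V(\tau,0)=0$, so $V$ is $C_1$-admissible. Finally, $V=V_0$ on $\{\|y\|\le\rho_1/2\}$, so $\rho=\rho_1/6$ works. ∎

### D.2 The Hard Instance

The next lemma hides one independent sign in each coordinate, as in Assouad's method.

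**Lemma 6.** There are absolute constants $c,\mu_0>0$ with the following property. Let $0<r\le1$ and $0\le\mu\le\mu_0$, and let $B$ be an integer with $1\le B\le\min\{K/3,HK\}$. With $\Lambda=K/n$,

$$R^*(K,n,H,\mu)\ge c\min\Big\{\sqrt{\Lambda B},\ \frac{\sqrt\Lambda\,HKr}B,\ \frac r{\sqrt B}\Big\}-\mu r^2 .$$

*Proof.* **Step 1: parameters.** Let $m=\max\{1,\lfloor K/(5B)\rfloor\}$. Then

$$m\ge\frac K{10B},\qquad Hm\ge\frac1{10},\qquad2B(2m-1)+m\le K.$$

For a large absolute constant $C_3\ge1/\rho$, put

$$\ell=C_3\max\Big\{\frac r{\sqrt B},\frac1{Hm}\Big\},\qquad\mathcal X=\Big[-\frac r{2\sqrt B},\frac r{2\sqrt B}\Big]^B .$$

The domain has diameter $r$. The rescaled field $V_\ell(\tau,y)=\ell V(\tau,y/\ell)$ is $(C_1/\ell)$-admissible.

**Step 2: the computation.** The state is $(x',t_1,\dots,t_{2B},w_1,w_2,q,o)\in\mathbb R^{3B+4}$. Embed $x$ isometrically by setting $x'=x/\sqrt2$, $t_{2j-1}=x_j/2$ and $t_{2j}=-x_j/2$, with the other coordinates zero. For each block $b=1,\dots,2B$, perform three operations.

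1. Apply the flow of $V_\ell$ on $[0,1]$ to $(t_b,w_1,w_2)$.
2. Perform $m$ noise steps. Each adds a scalar sample $\nu\ge0$ to both $w_2$ and $q$.
3. Apply the flow of $V_\ell$ on $[1,2]$ to $(t_b,w_1,w_2)$, and then set $w_2=0$.

It remains to define the output. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\rho/2,\rho/2]$, and zero outside $(-\rho,\rho)$. Let $\phi(x')=\|x'\|^2/2$ for $\|x'\|\le1$, and $\phi(x')=\|x'\|-1/2$ otherwise. For $y=(x',w_1,q)$, put

$$G(y)=4\mu\,\phi(x')+c_1w_1\,\chi\Big(\frac{w_1}{2\ell}\Big)\chi\Big(\frac q\ell\Big).$$

For small absolute constants $c_1$ and $\mu_0$, the function $G$ is $\frac12$-Lipschitz and its gradient is $(4\mu+1/\ell)$-Lipschitz. Run

$$\dot y=-y,\qquad\dot o=-o+G(e^\tau y),\qquad0\le\tau\le1,$$

and output $o$. Since $e^\tau y$ is constant, the output is $(1-e^{-1})G(y(0))$. This field is $e^2(4\mu+1/\ell)$-admissible, because its quadratic form is at most

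$$-\|\delta y\|^2-|\delta o|^2+\tfrac e2\|\delta y\|\,|\delta o|\le0.$$

**Step 3: division into levels.** The $2B$ runs of noise steps separate the computation into $2B+1$ deterministic parts. Each part consists of flows of total duration at most $2$ and linear maps of norm at most $1$. Cut each part into $m$ pieces of duration at most $2/m$.

By Lemma 3, each piece is $1$-Lipschitz, and its Jacobian has Lipschitz constant at most $C(1/\ell+\mu)/m$. This is at most $H$ when $C_3$ is large and $\mu_0$ is small, because $Hm\ell\ge C_3$ and $Hm\ge1/10$.

Make each piece and each noise step a level, except that the first noise step of a block is joined to the piece before it. This uses $2B(2m-1)+m\le K$ levels. Fill the remaining levels with identity maps. Assumptions 1 and 3 hold. Noise is added at the end of a level, so averaging a level replaces $\nu$ by its mean.

**Step 4: convexity.** For any dataset, or for the population, let $\theta_b\ge0$ be the total amount added in block $b$. After the last block, $q=\sum_b\theta_b$, which does not depend on $x$.

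If $q\ge\rho\ell$, the second term of $G$ vanishes. Suppose $q<\rho\ell$. The initial values satisfy $|t_b|\le\rho\ell$, and by induction $|w_1|\le\sum_{b'<b}\theta_{b'}\le\rho\ell$ before block $b$. Lemma 5 therefore applies in every block. After the last one,

$$w_1=\frac1\ell\sum_b\theta_bt_b\exp\Big(-\frac{C_0}{\ell^2}\sum_{b'\ge b}\theta_{b'}^2\Big),\tag{7}$$

where the $t_b$ denote the initial values. This is linear in $x$, and $\chi(w_1/(2\ell))=1$.

In both cases, $F_S(x)$ equals $(1-e^{-1})\mu\|x\|^2$ plus a linear function on $\mathcal X$. Assumption 4 holds, and $F_S$ is linear when $\mu=0$.

**Step 5: the distributions.** Choose an absolute constant $c_2\le\rho/2$ with $C_0c_2^2\le1$, and put

$$\theta=c_2\min\Big\{\sqrt{\frac mn},\ \frac\ell B\Big\}.$$

For $\xi\in\{\pm1\}^B$, call block $2j-1$ active if $\xi_j=1$, and block $2j$ active otherwise. In an inactive block, $\nu=0$. At each noisy level of an active block, $\nu=2n\theta$ with probability $1/(2mn)$, and $\nu=0$ otherwise. The maps do not depend on $\xi$.

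The variance of a level is at most $2(2n\theta)^2/(2mn)=4n\theta^2/m\le1$, so Assumption 2 holds.

In the population, each active block adds $\theta$, and $q=B\theta\le\rho\ell/2$. By (7),

$$F_\xi(x)=(1-e^{-1})\Big(\mu\|x\|^2+\frac{c_1\theta}{2\ell}\sum_{j=1}^B\gamma_j\xi_jx_j\Big),\qquad\gamma_j=e^{-C_0(B-j+1)\theta^2/\ell^2}\ge e^{-1}.$$

**Step 6: the risk.** Draw $\xi$ uniformly. Whatever the value of $\xi_j$, all samples in blocks $2j-1$ and $2j$ vanish with probability $(1-\frac1{2mn})^{mn}\ge\frac12$. On this event, $\xi_j$ is uniform given the entire dataset. Every algorithm with output $\hat x\in\mathcal X$ therefore satisfies

$$\mathbb E[\xi_j\hat x_j]\ge-\frac r{4\sqrt B}.$$

Comparing with the point $-r\xi/(2\sqrt B)$, its expected excess risk is at least $c\,\theta r\sqrt B/\ell-\mu r^2$. Finally, $r/\ell=C_3^{-1}\min\{\sqrt B,Hmr\}$ and $m\ge K/(10B)$, so

$$\frac{\theta r\sqrt B}\ell=c_2\min\Big\{\sqrt{\frac{mB}n}\,\frac r\ell,\ \frac r{\sqrt B}\Big\}\gtrsim\min\Big\{\sqrt{\Lambda B},\ \frac{\sqrt\Lambda\,HKr}B,\ \frac r{\sqrt B}\Big\}.\qquad∎$$

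### D.3 Convex and Strongly Convex Settings

*Proof of the lower bounds in Theorems 4 and 6.* For $0<r\le1$, define

$$\Psi(r)=\min\Big\{r,\ \ r^{1/2}\Lambda^{1/4},\ \ \sqrt{K\Lambda},\ \ \sqrt\Lambda\,(HKr)^{1/3},\ \ \sqrt\Lambda\,HKr\Big\}.$$

Put

$$b=\min\{K,\ (HKr)^{2/3},\ r/\sqrt\Lambda\},\qquad B=\max\{1,\lfloor b/3\rfloor\}.$$

Since $K\ge3$ and $HK\ge1$, this $B$ is allowed in Lemma 6.

**Case 1 ($b\ge1$).** Then $b/6\le B\le b$. Each of the three terms in Lemma 6 is at least a constant times $\sqrt{\Lambda b}$, and $\sqrt{\Lambda b}\ge\Psi(r)$.

**Case 2 ($b<1$).** Then $B=1$, and either $HKr<1$ or $r<\sqrt\Lambda$. The minimum in Lemma 6 equals $\min\{\sqrt\Lambda HKr,\ r\}\ge\Psi(r)$.

Hence there is an absolute constant $c\in(0,1]$ such that

$$R^*\ge c\,\Psi(r)-\mu r^2\qquad\text{for all }0<r\le1 .$$

Let $r_*$ be the largest $r\le1$ with $\mu r^2\le\Psi(r)$. The ratio $\Psi(r)/r$ is nonincreasing. Taking $r=cr_*/2$ therefore gives

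$$R^*\ge\frac{c^2}2\Psi(r_*)-\frac{c^2}4\mu r_*^2\ge\frac{c^2}4\Psi(r_*).$$

If $r_*=1$, then $\Psi(r_*)=R_0$ because $HK\ge1$. This always occurs when $\mu=0$, which proves Theorem 4.

If $r_*<1$, then $\Psi(r_*)=\mu r_*^2$, and this value equals one of the five terms defining $\Psi$. Solving the corresponding equation shows that $\Psi(r_*)$ is one of

$$\frac1\mu,\qquad\Big(\frac K{\mu n}\Big)^{1/3},\qquad\frac K{\sqrt n},\qquad K\Big(\frac{H^2}{\mu n^3}\Big)^{1/5},\qquad\frac{H^2K^3}{\mu n}.$$

Each is at least the rate stated in Theorem 6. ∎
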